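\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem*{ntn}{Notations}
\newtheorem{dfn}{Definition}[section]
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{cor}[dfn]{Corollary}
\numberwithin{equation}{section}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\erank}{\operatorname{erank}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\GL}{\operatorname{GL}}
\newcommand{\K}{\mathbb{K}}

\begin{document}

\title[Equivariant Decompositions of the Determinant]{The Length of Equivariant Tensor Decompositions of the Determinant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to a factor $e^{o(n)}$ and over every field, the least length of a CP decomposition of the $n\times n$ determinant that is preserved by simultaneous permutations of rows and columns.
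It is the Bell number $B_n=n^{(1-o(1))n}$ in characteristic zero, and the number of partitions of an $n$-set into at most $p$ blocks in characteristic $p$.
Hence the formula of Houston, Goucher and Johnston is asymptotically optimal for its symmetry. Under this symmetry, the determinant in characteristic zero is superpolynomially harder than the permanent.
We also obtain superexponential bounds for other group actions, for Waring and Chow decompositions, and for depth three circuits.
\end{abstract}

\maketitle

\section{Introduction}

The determinant of an $n\times n$ matrix is linear in each row, so it is a tensor ${\det}_n$ of order $n$. A Canonical Polyadic (CP) decomposition of this tensor writes the determinant as a sum of products, each product having one linear form from every row. The least possible number of products is the tensor rank. Leibniz's formula has $n!$ products, whereas the permanent needs fewer than $2^n$ by Ryser's formula \cite{Ryser}.

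Shorter formulas for the determinant are recent. Derksen \cite{Derksen} gave one with $5$ terms for $n=3$. Kim, Ju and Kim \cite{KJK} found one with $12$ terms for $n=4$ by running the LASSO on a set of candidate rank $1$ tensors, and used its symmetries to extend it to all $n$ \cite{JKK}. Houston, Goucher and Johnston \cite{HGJ} gave a formula whose length is the Bell number $B_n$, and Ju, Choi and Kim \cite{JCK} shortened it to $B_n-2^{n-1}+n+1$. In the other direction, Han, Ju and Kim \cite{HJK} proved in characteristic zero that $\rank({\det}_4)=12$ and $\rank({\det}_n)\geq n^{n-1}/(n-1)!$, which is about $e^n$. They asked whether the rank of the determinant outgrows every polynomial in the rank of the permanent \cite[Question 4.4]{HJK}.

The best of these formulas share a symmetry. The terms in \cite{HGJ} and \cite{JCK} are permuted among themselves when one permutation is applied to both rows and columns. We call such a decomposition \emph{equivariant}. After a change of basis, the optimal formulas of \cite{Derksen} and \cite{KJK} are equivariant too \cite[Remark 3.2]{JCK}. Over $\mathbb{F}_2$, the equivariant formula of \cite{HGJ} is optimal for every $n$ \cite{F2}. Symmetry also suits the approach of \cite{KJK}, because a convex problem with a finite symmetry group has an invariant minimizer whenever it has any. So one would like to know how short an equivariant formula can be.

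We answer this question up to a subexponential factor. Let $\erank({\det}_n)$ be the least length of an equivariant CP decomposition. In characteristic zero we prove
\begin{equation}\label{Intro}
 B_n\, e^{-O(n/\sqrt{\log n})}\ \leq\ \erank({\det}_n)\ \leq\ B_n .
\end{equation}
Ryser's formula is equivariant, so the equivariant version of the question of Han, Ju and Kim has a positive answer. In a fixed characteristic $p$ we prove $\erank({\det}_n)^{1/n}\to p$. Both facts are cases of a single estimate, uniform in $n$ and in the field. Our lower bounds need a symmetry assumption, and we do not settle the question for the unrestricted rank.

Lower bounds under symmetry go back to Landsberg and Ressayre \cite{LR}, who treated determinantal representations of the permanent. The closest work to ours is that of Dawar and Wilsenach \cite{DW1} on arithmetic circuits with the same symmetry as here. In characteristic zero they found the opposite order of difficulty: the determinant has circuits of polynomial size, while the permanent needs exponential size. They also proved an exponential bound for the determinant under a larger group \cite{DW2}. See \cite{DPS,DDPS} for immanants and for bounded depth. From this work we take the idea of bounding the length by the size of a single orbit. To reach orbits as large as $n^{(1-o(1))n}$ we argue differently. A linear functional singles out a summand whose matrix has a chain of invertible blocks, and these blocks limit the order of its stabilizer.

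The paper is organized in the following way. Section \ref{Sect:Preliminaries} recalls the group action and the formula of \cite{HGJ}. Section \ref{Sect:Method} constructs the functionals and bounds the stabilizers. Section \ref{Sect:Result} contains the main result, Theorem \ref{MainThm}, followed by its consequence for sparse optimization and its extensions to other group actions and other kinds of summands.

\section{Preliminaries}\label{Sect:Preliminaries}

\subsection{Equivariant Rank}
\begin{ntn} These symbols are fixed from now on:
\begin{itemize}
 \item $\K$ : a field, and $p$ its characteristic, with $p=\infty$ in characteristic zero;
 \item $V=\K^n$, with basis $e_1,\dots,e_n$;
 \item $S_n$ : the permutations of $[n]=\{1,\dots,n\}$, with matrices $P_\pi e_j=e_{\pi(j)}$;
 \item $L[R,C]$ : the submatrix of $L$ with rows $R$ and columns $C$;
 \item $B_n^{\leq p}$ : the number of partitions of $[n]$ into at most $p$ blocks.
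\end{itemize}
\end{ntn}

Logarithms are natural. We have $B_n^{\leq\infty}=B_n=(n/(e\log n))^n e^{o(n)}$, see \cite{deBruijn}. The determinant tensor is
\[
 {\det}_n=\sum_{\sigma\in S_n}\sgn(\sigma)\,e_{\sigma(1)}\otimes\cdots\otimes e_{\sigma(n)}\in V^{\otimes n}.
\]
The group $\GL(V)\times S_n$ acts on $V^{\otimes n}$ by
\[
 (A,\pi)(v_1\otimes\cdots\otimes v_n)=Av_{\pi^{-1}(1)}\otimes\cdots\otimes Av_{\pi^{-1}(n)},
\]
and $(A,\pi)$ multiplies ${\det}_n$ by $\sgn(\pi)\det A$. It preserves the line spanned by a nonzero tensor $v_1\otimes\cdots\otimes v_n$ if and only if
\begin{equation}\label{Stab}
 Av_i\in\K v_{\pi(i)}\qquad\text{for all } i\in[n].
\end{equation}
We let $\pi\in S_n$ act as $(P_\pi,\pi)$. This permutes rows and columns simultaneously and fixes ${\det}_n$.

\begin{dfn}[Equivariant rank]
A CP decomposition of length $r$ expresses a tensor as a sum of $r$ nonzero tensors of the form $v_1\otimes\cdots\otimes v_n$. It is \emph{equivariant} if the set of lines spanned by its summands is stable under $S_n$. The least length of an equivariant CP decomposition of $\mathcal T$ is denoted by $\erank(\mathcal T)$.
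\end{dfn}

\subsection{The Bell Number Formula}
A \emph{partial partition} of $[n]$ is a set $Q$ of disjoint nonempty subsets, called parts. If $i$ lies in a part $S$, put $v_i(Q)=\sum_{j\in S\setminus\{i\}}e_j$. Otherwise put $v_i(Q)=e_i+\sum_{S\in Q}\sum_{j\in S}e_j$.

\begin{thm}[Houston, Goucher and Johnston {\cite[Theorem 2]{HGJ}}]\label{HGJ}
Over every field,
\[
 {\det}_n=\sum_Q |Q|!\,\Big(\prod_{S\in Q}(-1)^{|S|+1}\Big)\, v_1(Q)\otimes\cdots\otimes v_n(Q),
\]
where $Q$ runs over the $B_n$ partial partitions with no part of size one.
\end{thm}

This decomposition is equivariant, since $P_\pi v_i(Q)=v_{\pi(i)}(\pi Q)$. Only the terms with $|Q|<p$ are nonzero. Such a $Q$ comes from a partition into at most $p$ blocks by deleting at most one block. Therefore
\begin{equation}\label{Upper}
 \erank({\det}_n)\leq\min\big\{B_n,\ (n+1)B_n^{\leq p}\big\}.
\end{equation}

\section{Method}\label{Sect:Method}

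In characteristic zero, every decomposition of ${\det}_n$ has a summand with linearly independent factors. Indeed, the functional $v_1\otimes\cdots\otimes v_n\mapsto\det(v_1,\dots,v_n)$ takes the value $n!$ on ${\det}_n$; this pairing underlies Derksen's computation of the nuclear norm \cite{Derksen}. By itself it says nothing about orbits, because all of $S_n$ fixes $e_1\otimes\cdots\otimes e_n$. We use instead a product of smaller determinants placed off the diagonal.

Fix an integer $m$ with $1\leq m<n$, and let $g=\lceil n/m\rceil$. Cut $[n]$ into consecutive intervals $C_1,\dots,C_g$, all of size $m$ except that $C_g$ may be shorter. Let $\tau\in S_n$ be the shift $i\mapsto i+m$ modulo $n$, and put $R_a=\tau^{-1}(C_a)$. Then $\tau$ maps $R_a$ increasingly onto $C_a$, and
\begin{equation}\label{Chain}
 R_a\subseteq C_{a-1}\qquad(2\leq a\leq g).
\end{equation}
Let $\Sigma$ be the set of $\sigma\in S_n$ that agree with $\tau$ on $R_1$ and map $R_a$ onto $C_a$ for each $a$. For an $n\times n$ matrix $L$ define
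\begin{align*}
 \Phi(L)&=\sum_{\sigma\in\Sigma}\sgn(\sigma)\prod_{i=1}^nL_{i,\sigma(i)}
 =\sgn(\tau)\prod_{i\in R_1}L_{i,\tau(i)}\prod_{a=2}^g\det L[R_a,C_a],\\
 \Psi(L)&=\sgn(\tau)\prod_{i\in I}L_{i,\tau(i)}\prod_{a=2}^g\det L^*[R_a,C_a].
\end{align*}
Here $I=R_1\cup\{\min R_2,\dots,\min R_g\}$, and $L^*[R_a,C_a]$ is $L[R_a,C_a]$ with its first row replaced by a row of ones. Both expressions are linear in each row of $L$. They therefore define linear functionals on $V^{\otimes n}$, whose values on $v_1\otimes\cdots\otimes v_n$ are their values on the matrix with rows $v_1,\dots,v_n$. The row of ones in $\Psi$ is what will allow $m=p$ in characteristic $p$.

\begin{lem}\label{Test}
We have
\[
 \Phi({\det}_n)=\prod_{a=2}^g|C_a|!\qquad\text{and}\qquad\Psi({\det}_n)=\prod_{a=2}^g(|C_a|-1)!.
\]
\end{lem}

\begin{proof}
Let $L$ have rows $e_{\sigma(1)},\dots,e_{\sigma(n)}$ for some $\sigma\in S_n$. Then $\Phi(L)=\sgn(\sigma)$ if $\sigma\in\Sigma$, and $\Phi(L)=0$ otherwise. Hence $\Phi({\det}_n)=|\Sigma|$.

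If $\Psi(L)\neq0$, then $\sigma$ agrees with $\tau$ on $I$ and no block $L^*[R_a,C_a]$ has a zero row, so $\sigma\in\Sigma$. Conversely, let $\sigma\in\Sigma$ agree with $\tau$ on $I$. Then both $L^*[R_a,C_a]$ and $L[R_a,C_a]$ have first column $(1,0,\dots,0)^T$, so their determinants are equal. Thus $\Psi(L)=\Phi(L)=\sgn(\sigma)$. There are $\prod_{a\geq2}(|C_a|-1)!$ such permutations.
\end{proof}

Next we turn invertible blocks into a bound on the order of a group. We count along a chain of pointwise stabilizers, as is usual for permutation groups \cite{Seress}. The factors of a rank $1$ tensor are determined only up to scalars, so we have to work with eigenvectors instead of fixed vectors. Put
\[
 N(n,m)=\frac{m^n}{m!}\,e^{-5\sqrt{mn}} .
\]
A monomial matrix $A$ has an underlying permutation $\overline A$, defined by $Ae_j\in\K e_{\overline A(j)}$. A group of monomial matrices acts on $[n]$ through these permutations.

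\begin{lem}\label{Group}
Let $H$ be a group of monomial $n\times n$ matrices, with image $\overline H$ in $S_n$. Let $H_a\leq H$ be the subgroup fixing every point of $C_1\cup\dots\cup C_a$. Suppose that for each $2\leq a\leq g$ there is a set $W_a$ of common eigenvectors of $H_{a-1}$ whose restrictions to the coordinates in $C_a$ span $\K^{C_a}$. Then
\[
 n!/|\overline H|\geq N(n,m).
\]
\end{lem}

\begin{proof}
The group $\overline H_g$ is trivial and $[\overline H:\overline H_1]\leq n^m$. It remains to bound the indices $\iota_a=[\overline H_{a-1}:\overline H_a]$ for $a\geq2$. Note that $\iota_a$ is the number of different restrictions to $C_a$ of the permutations in $\overline H_{a-1}$.

\emph{Step 1: cells.} Fix $a\geq2$ and write $G=H_{a-1}$. Let $G'\leq G$ be the subgroup fixing every vector of $W_a$. It is an intersection of kernels of characters, so it is normal and $G/G'$ is abelian. If $A\in G'$ and $\overline A(j)=j'$, then $w_{j'}=A_{j',j}\,w_j$ for all $w\in W_a$. By the spanning assumption this is impossible for distinct $j,j'\in C_a$. So the points of $C_a$ lie in distinct $G'$-orbits.

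Let $O$ be a $G$-orbit that meets $C_a$, say in $t_O$ points. Call the $G'$-orbits in $O$ its \emph{cells}. There are at least $t_O$ cells, and they have a common size $x_O\leq|O|/t_O$. The group $G$ permutes the cells transitively through an abelian quotient, so an element that preserves one cell preserves them all. This has two consequences. First,
\begin{equation}\label{Cells}
 H_a\text{ preserves every cell of }O.
\end{equation}
Second, the image of one point of $O\cap C_a$ determines the cells that contain the images of the others. Hence
\begin{equation}\label{Index}
 \iota_a\leq\prod_O|O|\,x_O^{\,t_O-1},
\end{equation}
where $O$ runs over the $G$-orbits that meet $C_a$.

\emph{Step 2: one index.} Put $n_a=n-(a-1)m$ and $\mu_a=n_a/|C_a|$. The orbits in \eqref{Index} are disjoint subsets of $C_a\cup\dots\cup C_g$. So $\sum_O|O|\leq n_a$, while $\sum_Ot_O=|C_a|$.

Call $O$ \emph{wide} if $x_O>\mu_a/e$. We use the inequality $y\leq\mu_ae^{y/\mu_a-1}$, and write $t=t_O$. If $O$ is not wide, then taking $y=|O|$ gives
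\[
 |O|\,x_O^{\,t-1}\leq\mu_a^{\,t}\,e^{|O|/\mu_a-t}.
\]
If $O$ is wide, then taking $y=|O|/t$ gives
\[
 |O|\,x_O^{\,t-1}\leq t\,(|O|/t)^t\leq2^{t-1}\mu_a^{\,t}\,e^{|O|/\mu_a-t}.
\]
The exponents of $e$ add up to at most $0$. Therefore
\begin{equation}\label{OneIndex}
 \iota_a\leq\mu_a^{|C_a|}\,2^{\omega_a},\qquad\text{where }\ \omega_a=\sum_{O\text{ wide}}(t_O-1).
\end{equation}

\emph{Step 3: the wide orbits.} We claim that
\begin{equation}\label{Wide}
 \sum_{a=2}^g\omega_a\leq(e+1)\sqrt{mn}.
\end{equation}
The intervals $C_a$ with $n_a<\sqrt{mn}$ contain fewer than $\sqrt{mn}$ points in total. Since $\omega_a\leq|C_a|$, they contribute at most $\sqrt{mn}$.

For the other values of $a$ we have $\mu_a\geq\sqrt{n/m}$, so the cells of a wide orbit have size greater than $h=\sqrt{n/m}/e$. Go through these wide orbits in increasing order of $a$. We maintain a family $\mathcal F$ of disjoint subsets of $[n]$, each of size greater than $h$, starting from the empty family. The members of $\mathcal F$ will be cells of orbits already treated.

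Suppose that we reach an orbit $O$ of $H_{a-1}$. A member of $\mathcal F$ that came from the same value of $a$ is disjoint from $O$. A member that came from a smaller value is preserved by $H_{a-1}$, by \eqref{Cells}, so it either contains $O$ or is disjoint from $O$. Remove the member containing $O$, if there is one, and add the cells of $O$. The members remain disjoint, and $|\mathcal F|$ grows by at least $t_O-1$. At the end $|\mathcal F|\leq n/h=e\sqrt{mn}$. This proves \eqref{Wide}.

\emph{Step 4: the product.} Put $n_1=n$. We have $\mu_g=1$. For $2\leq a<g$ we have $\mu_a=n_a/m$ and $n_a^m\leq n_{a-1}!/n_a!$. Moreover $n_{g-1}!=(m+n_g)!\geq m!\,m^{n_g}$ and $(g-2)m+n_g=n-m$. Thus
\[
 \prod_{a=2}^g\mu_a^{|C_a|}\leq\frac{n!}{n_{g-1}!\;m^{(g-2)m}}\leq\frac{n!}{m!\,m^{n-m}}.
\]
Combining this with \eqref{OneIndex}, \eqref{Wide} and $m!\geq(m/e)^m$, we obtain
\[
 \frac{n!}{|\overline H|}\geq\frac{m!\,m^{n-m}}{n^m}\,2^{-(e+1)\sqrt{mn}}
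 \geq\frac{m^n}{m!}\Big(\frac{m}{e^2n}\Big)^m2^{-(e+1)\sqrt{mn}}.
\]
The inequality $2+\log u\leq2\sqrt u$ at $u=n/m$ gives $(e^2n/m)^m\leq e^{2\sqrt{mn}}$. Since $(e+1)\log2<3$, the lemma follows.
\end{proof}

\section{Result}\label{Sect:Result}

\subsection{Equivariant decompositions}
The first part of our main theorem concerns all decompositions, with or without symmetry.

\begin{thm}\label{MainThm}
Let $\K$ be any field.
\begin{enumerate}
 \item Let $1\leq m<n$ and $m\leq p$. Every CP decomposition of ${\det}_n$ has a summand whose line has an $S_n$-orbit of size at least $N(n,m)$.
 \item There is an absolute constant $C$ such that for all $n\geq4$,
 \[
  B_n^{\leq p}\,e^{-Cn/\sqrt{\log n}}\ \leq\ \erank({\det}_n)\ \leq\ (n+1)\,B_n^{\leq p}.
 \]
\end{enumerate}
\end{thm}

\begin{proof}
(1) Since $|C_a|-1<p$ for all $a$, Lemma \ref{Test} gives $\Psi({\det}_n)\neq0$ in $\K$. So some summand has a nonzero value of $\Psi$. We show that every tensor $v_1\otimes\cdots\otimes v_n$ with this property has a large orbit.

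Let $H$ consist of the matrices $P_\pi$ for which $\pi$ preserves the line of this tensor. Let $W_a$ consist of the all-ones vector and the vectors $v_i$ with $i\in R_a$. By \eqref{Chain}, the group $H_{a-1}$ fixes each point of $R_a$. So by \eqref{Stab} these $v_i$ are common eigenvectors of $H_{a-1}$. The all-ones vector is fixed by every permutation matrix. The restrictions of $W_a$ to $C_a$ span $\K^{C_a}$, because they include the rows of the invertible matrix $L^*[R_a,C_a]$. By Lemma \ref{Group}, the orbit has size $n!/|\overline H|\geq N(n,m)$.

(2) The upper bound is \eqref{Upper}. For the lower bound, let $m$ maximize $k^n/k!$ over the integers $1\leq k\leq\min\{n,p\}$. There are at most $k^n/k!$ partitions of $[n]$ into $k$ blocks, so $B_n^{\leq p}\leq n\cdot m^n/m!$. If $m\geq2$, comparison with $k=m-1$ gives
\[
 m\leq\Big(1+\frac1{m-1}\Big)^n\leq e^{n/(m-1)}.
\]
Hence $(m-1)\log m\leq n$. It follows that $m=O(n/\log n)$, and that $m<n$ when $n\geq4$. The lines of an equivariant decomposition include the whole orbit found in (1). Its length is therefore at least $N(n,m)\geq B_n^{\leq p}\,e^{-5\sqrt{mn}}/n$.
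\end{proof}

In particular, \eqref{Intro} holds in characteristic zero. For a prime $p<n$, the choice $m=p$ gives
\[
 \frac{p^n}{p!}\,e^{-5\sqrt{pn}}\leq\erank({\det}_n)\leq(n+1)\,p^n .
\]

The proof shows that $\Psi$ vanishes on every tensor having an equivariant decomposition of length less than $N(n,m)$. It then vanishes on the Zariski closure of the set of such tensors, so the lower bounds also hold for border rank. If the lines of a decomposition are stable only under a subgroup $\Gamma\leq S_n$, then (1) shows that its length is at least $N(n,m)\,|\Gamma|/n!$.

We now return to sparse optimization, in its exact form.

\begin{cor}
Let $D$ be a finite set of pairwise non-proportional real rank $1$ tensors which $S_n$ permutes up to sign. If the problem
\[
 \operatorname*{minimize}_{\mathbf x\in\mathbb R^D}\ \|\mathbf x\|_1\qquad\text{subject to}\qquad\sum_{\mathcal T\in D}x_{\mathcal T}\,\mathcal T={\det}_n
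\]
has a unique solution, then that solution has at least $B_n\,e^{-O(n/\sqrt{\log n})}$ nonzero entries.
\end{cor}

\begin{proof}
The group $S_n$ acts on $\mathbb R^D$ by signed permutations that preserve the constraint and the norm. A unique solution is fixed by this action, so it gives an equivariant decomposition. Apply Theorem \ref{MainThm}.
\end{proof}

\subsection{Other group actions}
One might try to avoid Theorem \ref{MainThm} by pairing the permutations of the factors with other linear maps of $V$. No such choice gives a formula of exponential length.

\begin{thm}\label{AnyAction}
Let $\K$ have characteristic zero. Suppose that a subgroup $G\leq\GL(V)\times S_n$ permutes the lines of a CP decomposition of ${\det}_n$ of length $r$. Let $\Gamma$ be the projection of $G$ to $S_n$. Then
\[
 r^2\geq\frac{|\Gamma|}{n!}\,B_n\,e^{-O(n/\sqrt{\log n})}.
\]
In particular, $r\geq n^{(1/2-o(1))n}$ if $\Gamma$ contains the alternating group.
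\end{thm}

\begin{proof}
As noted at the start of Section \ref{Sect:Method}, some summand has linearly independent factors. A change of basis only rescales ${\det}_n$, so we may assume that this summand is proportional to $e_1\otimes\cdots\otimes e_n$. Choose $m$ as in the proof of Theorem \ref{MainThm}(2). By Lemma \ref{Test}, there is also a summand $v_1\otimes\cdots\otimes v_n$ on which $\Phi$ is nonzero.

Let $G_0\leq G$ be the subgroup preserving the lines of both summands. It has index at most $r^2$. By \eqref{Stab}, in every pair $(A,\pi)\in G_0$ the matrix $A$ is monomial with $\overline A=\pi$. These matrices form a group $H$ with $|\overline H|\geq|\Gamma|/r^2$.

By \eqref{Stab} and \eqref{Chain}, the vectors $v_i$ with $i\in R_a$ are common eigenvectors of $H_{a-1}$. Their restrictions to $C_a$ form a basis, since $\Phi$ is nonzero on the summand. Lemma \ref{Group} gives $|\overline H|\leq n!/N(n,m)$, and the theorem follows.
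\end{proof}

\subsection{Sums of polynomials in few linear forms}
Now regard ${\det}_n$ as a polynomial in the entries of $X=(x_{i,j})$, with $\pi\in S_n$ acting by $x_{i,j}\mapsto x_{\pi(i),\pi(j)}$. We allow each summand to be an arbitrary polynomial in a limited number of linear forms.

\begin{dfn}
Let $r_q(n)$ be the least size of an $S_n$-stable set $\{\mathcal L_1,\dots,\mathcal L_r\}$ of spaces of linear forms, each of dimension at most $q$, such that ${\det}_n\in\K[\mathcal L_1]+\dots+\K[\mathcal L_r]$.
\end{dfn}

\begin{thm}\label{FewForms}
Let $\K$ have characteristic zero. There is an absolute constant $c>0$ such that for $2\leq n\leq q\leq n^2$,
\[
 \Big(\frac{c\,n^2}{q\log n}\Big)^n\leq r_q(n)\leq\Big(\frac{12\,n^2}{q}\Big)^n .
\]
\end{thm}

\begin{proof}
\emph{Lower bound.} By decreasing $c$ we may assume that $n$ is large. Take $m=\lfloor n/\log n\rfloor$ in Section \ref{Sect:Method}. For a polynomial $F$, let $F_\sigma$ be its coefficient of $\prod_ix_{i,\sigma(i)}$, and put $\varphi(F)=\sum_{\sigma\in\Sigma}\sgn(\sigma)F_\sigma$. Then $\varphi({\det}_n)=|\Sigma|\neq0$. So for one of the spaces, say $\mathcal L$, the functional $\varphi$ is nonzero on a product of $n$ forms from $\mathcal L$.

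Identify these forms with their coefficient matrices $L_1,\dots,L_n$. The value of $\varphi$ on their product is the coefficient of $s_1\cdots s_n$ in $\Phi(s_1L_1+\dots+s_nL_n)$. Since $\K$ is infinite, some $L\in\mathcal L$ has $\Phi(L)\neq0$. Its blocks $L[R_a,C_a]$ are invertible for $a\geq2$.

Let $Y\leq S_n$ be the group that fixes $C_1$ pointwise and preserves each $C_a$. Let $H$ be the stabilizer of $\mathcal L$ in $Y$, and let $H_a\leq H$ be the pointwise stabilizer of $C_1\cup\dots\cup C_a$. Thus $H_1=H$ and $H_g$ is trivial. Let $E_a$ be the span of the matrices $\pi L-L$ with $\pi\in H_a$, so that $\mathcal L\supseteq E_1\supseteq\dots\supseteq E_g=0$. For $a\geq2$ consider the linear map
\[
 \rho_a(M)=L[R_a,C_a]^{-1}M[R_a,C_a].
\]
If $\pi\in H_{a-1}$, then $\pi$ fixes $R_a$ pointwise by \eqref{Chain}. So $\rho_a(\pi L)$ is the permutation matrix with ones in the positions $(j,\pi(j))$ for $j\in C_a$. In particular $\rho_a(E_a)=0$. The numbers $\delta_a=\dim\rho_a(E_{a-1})$ therefore satisfy $\delta_a\leq\dim E_{a-1}-\dim E_a$, and $\sum_a\delta_a\leq q$.

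The $[H_{a-1}:H_a]$ permutation matrices obtained in this way lie in an affine space of dimension $\delta_a$. A point of that space is determined by $\delta_a$ suitably chosen entries. For a permutation matrix, these entries form a $0/1$ string with at most $|C_a|$ ones. Concatenating the strings for all $a$, we get
\[
 |H|=\prod_{a=2}^g[H_{a-1}:H_a]\leq\sum_{t=0}^n\binom qt\leq\Big(\frac{eq}{n}\Big)^n .
\]
On the other hand $|Y|\geq(m!)^{g-2}\geq(m/e)^{n-2m}\geq(m/e^3)^n$, because $m^{2m}\leq e^{2n}$. So the orbit of $\mathcal L$ has at least $|Y|/|H|\geq(mn/(e^4q))^n$ elements.

\emph{Upper bound.} Adjoin commuting variables $t_1,\dots,t_n$ with $t_i^2=0$, and write $t^S=\prod_{i\in S}t_i$. Put
\[
 \Delta=\sum_{S\subseteq[n]}(-1)^{|S|}\det X[S,S]\;t^S,\qquad \Pi=\sum_{S\subseteq[n]}\per X[S,S]\;t^S .
\]
Then $\Delta\Pi=1$, which is the multilinear case of MacMahon's master theorem \cite{MacMahon}. Indeed, each cycle of a permutation can be taken from $\Delta$ with weight $-1$ or from $\Pi$ with weight $1$.

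Let $b=\lfloor q/n\rfloor$ and $J=\lfloor n/(b+1)\rfloor$, so that $J\leq n^2/q$. Let $\Delta_b$ be the part of $\Delta$ with $|S|\leq b$. The element $U=1-\Delta_b\Pi=(\Delta-\Delta_b)\Pi$ has only terms of degree greater than $b$ in the $t_i$. Hence $U^{J+1}=0$, and
\[
 \Delta=\Delta_b(1-U)^{-1}=\Delta_b(1+U+\dots+U^J).
\]
This is a linear combination of the products $\Delta_b^{\,j+1}\Pi^{\,j}$ with $0\leq j\leq J$.

Take the coefficient of $t^{[n]}$. It expresses ${\det}_n$ as a linear combination of terms indexed by $j$ and by the ordered partitions of $[n]$ into $2j+1$ possibly empty sets, of which the first $j+1$ have size at most $b$. Each term is the product of the principal minors on the first $j+1$ sets and the principal permanents on the others. Expand the permanents by Ryser's formula \cite{Ryser},
\[
 \per X[T,T]=\sum_{S\subseteq T}(-1)^{|T\setminus S|}\prod_{i\in T}\sum_{k\in S}x_{i,k}.
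\]
Each resulting term is a polynomial in at most $b$ linear forms from each row, hence in at most $q$ forms. The group $S_n$ permutes the spans of these forms. Their number is at most $(J+1)(2J+1)^n2^n\leq(12n^2/q)^n$.
\end{proof}

The case $q=n$ covers Chow and Waring decompositions, that is, sums of products of $n$ linear forms and sums of $n$-th powers. Theorem \ref{HGJ} gives an equivariant Chow decomposition of length $B_n$. The identity
\[
 \ell_1\cdots\ell_n=\frac1{2^nn!}\sum_{\varepsilon\in\{\pm1\}^n}\varepsilon_1\cdots\varepsilon_n\,(\varepsilon_1\ell_1+\dots+\varepsilon_n\ell_n)^n
\]
turns it into an equivariant Waring decomposition of length at most $2^nB_n$. So in characteristic zero the equivariant Chow and Waring ranks of ${\det}_n$ are both within a factor $2^{O(n)}$ of $B_n$.

We close with the consequence for circuits. Fix $0<\varepsilon\leq1$, and consider a depth three ($\Sigma\Pi\Sigma$) circuit for ${\det}_n$ in characteristic zero whose product gates are permuted by $S_n$. If each product has at most $n^{2-\varepsilon}$ affine factors, then Theorem \ref{FewForms} forces $n^{(\varepsilon-o(1))n}$ product gates. Circuits with the same symmetry and no restriction on the depth can have polynomial size \cite{DW1}.

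\end{document}
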